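# Adaptive Filters With Slope-Restricted Error Nonlinearities Have a Gaussian Linear Equivalent on Every Incoherent Regressor Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**—The transient theory of adaptive filters with error nonlinearities assumes that the a priori error is Gaussian and that successive regressors are independent. This paper replaces both assumptions by a computable condition on the regressors, which are treated as a deterministic sequence. We associate a linear Gaussian filter with the nonlinear one. If its impulse response and error covariance have, on average, no large off-diagonal entries, then the errors of the two filters have nearly the same laws, on average over time. The bound is uniform in the filter length and the horizon. We assume iid noise of finite variance, a step size below the contraction limit, and a nondecreasing Lipschitz nonlinearity. The nonlinearity must be strongly increasing, or else bounded with an additional norm bound on the regressors. For constant-norm regressors, we also characterize the sequences on which the classical fixed-point formula for the excess mean-square error is exact for all odd, strongly increasing nonlinearities of this class and all symmetric noises. They are exactly the sequences on which LMS has a diffuse impulse response at every stable step size. The sign and least-mean fourth algorithms are not covered.

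**Index Terms**—Adaptive filter, energy conservation, error nonlinearity, Gaussian assumption, independence assumption, statistical linearization, transient analysis.

## I. INTRODUCTION

Al-Naffouri and Sayed [1] gave a unified model for adaptive filters with error nonlinearities. Its central hypothesis is that the a priori error of a long filter is Gaussian. Their learning curves also require independent regressors. Their steady-state formula does not, and it is meant to apply to dependent data. This raises the question of which regressor sequences make the Gaussian hypothesis true. The available methods approach this question as follows.

a) *Central limit heuristics* [1]–[3]. The error is a sum of many terms and is therefore taken to be Gaussian. However, the terms are coupled through the nonlinearity, and the conclusion can fail at every filter length (see Section IV).

b) *Vanishing step sizes* (e.g., [4], [5]). Gaussian limits can be proved for dependent data when the step size tends to zero at a fixed filter length. The fluctuations then become small, and the nonlinearity acts on them only through its local slope.

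c) *Linear updates* [6]–[8]. Exact expectation analysis, wave theory and modal decompositions treat the shift structure of the data, but they concern LMS.

d) *High-dimensional limits* [9]–[12]. These results allow nonlinear updates with step sizes of order $1/M$, where $M$ is the filter length. They assume independent samples. The samples are Gaussian or Gaussian mixtures in [9]–[11], and mixtures of product distributions in [12].

### A. Approach of This Paper

We fix the regressors and average only over the noise and an optional Gaussian initial error. No stationarity, excitation or long-filter assumption is made, and the product $\mu\|u_i\|^2$ of step size and regressor energy may be of order one. The nonlinearity is slope-restricted as specified in Section II. The contributions are as follows.

1) Section II constructs a linear Gaussian filter and a number $\delta$, its *coherence*. Both are obtained from deterministic recursions.

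2) Section III proves that the two filters have the same time-averaged error behavior up to an error that vanishes with $\delta$ (Theorem 1). The Gaussian hypothesis thus becomes a conclusion.

3) Section IV treats constant-norm regressors, odd strongly increasing nonlinearities and symmetric noise. It proves that three statements are equivalent: the Gaussian hypothesis holds for all such filters, the steady-state formula of [1] holds for all of them, and the LMS impulse response is diffuse (Theorem 2).

4) Section V verifies the condition for a class of dependent, nonstationary regressors and for tapped delay lines with white binary input.

Several ideas are borrowed. The energy relation comes from [13] and [1]. The linear filter is a statistical linearization in the sense of Booton [14]. Clark [15] gives a cavity derivation of a related equivalence for random recurrent networks. Our proof builds an approximate trajectory by an iteration of Bolthausen's type [16] and then appeals to stability, as in [17]. The closest analysis of such iterations that we know is [18], which treats delocalized, nearly orthogonal matrices conjugated by random signs. Here the matrix is deterministic and causal, and energy conservation makes the iteration converge.

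### B. Notation

Regressors are row vectors, and other vectors are columns. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\mathcal W$ denotes the quadratic Wasserstein distance between laws, and $Z$ denotes a standard Gaussian variable.

### C. Gaussian Tools

Let $\xi$ be a standard Gaussian vector of any dimension, and let $F(\xi)$ be smooth and Lipschitz.

1) *Integration by parts.* We have $\operatorname{Cov}(F,\xi)=E\nabla F$. In particular, $E[Yg(X)]=E[XY]\,Eg'(X)$ for centered, jointly Gaussian $X,Y$ and Lipschitz $g$.

2) *Poincaré inequalities* [19]. We have $\operatorname{Var}F\le E\|\nabla F\|^2$ and $E|F-EF|^4\le c\,E\|\nabla F\|^4$, with $c$ absolute. Hence an $\ell$-Lipschitz random vector has covariance at most $\ell^2I$.

3) *Normal approximation.* By [20, Th. 2.2], the total variation distance from $F$ to the Gaussian with the same mean and variance is at most
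$$2\sqrt5\,(E\|\nabla F\|^4)^{1/4}(E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$
We use the following consequence. Consider vectors $(F_1,\dots,F_d)$, with $d$ and the Lipschitz constant fixed, such that $\max_kE\|\nabla^2F_k\|^4\to0$. Then their $\mathcal W$-distance to the Gaussian with the same mean and covariance tends to zero. To see this, center the vectors and pass to a subsequence on which the covariances converge. Each linear combination then has a Gaussian limit, possibly degenerate, and the fourth moments are bounded.

## II. ADAPTIVE ALGORITHMS AND THEIR LINEAR EQUIVALENTS

Let $u_0,\dots,u_{n-1}$ be deterministic regressors of length $M$, and let $d(i)=u_iw^o+v(i)$. The filter is
$$w_{i+1}=w_i+\mu u_i^Tf(d(i)-u_iw_i).$$
With $\tilde w_i=w^o-w_i$ and $e_a(i)=u_i\tilde w_i$, it reads
$$\tilde w_{i+1}=\tilde w_i-\mu u_i^Ty_i,\qquad y_i=f(e_a(i)+v(i)).\tag{1}$$
Let $U$ have rows $u_i$, let $L$ be the strictly lower triangular part of $\mu UU^T$, and put $\rho_i=\mu\|u_i\|^2$. Then
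$$e_a=U\tilde w_0-Ly.\tag{2}$$
We make two assumptions.

**AN:** The noise is iid with finite variance $\sigma^2$. The initial error is independent of the noise and has law $N(m_0,P_0)$, where $P_0\preceq\Lambda\mu I$. A deterministic plant corresponds to $P_0=0$.

**AS:** The difference quotients of $f$ lie in $[a,b]$, where $a\ge0$ and $b>0$. For some $\kappa<1$, we have $\rho_ib\le2\kappa$ for all $i$. Moreover, either

- i) $a>0$, or
- ii) $f$ is bounded and $\|L\|\le\Lambda$.

Case i) includes $f(e)=ae+\tanh e$. Case ii) includes clipping and the saturation nonlinearity of [1]. Throughout, $C$ denotes a constant that depends only on $f$, the noise law, $\kappa$ and $\Lambda$.

### A. Energy Relation

For any $x\in\mathbb R^M$ and $y\in\mathbb R^n$, put $e=Ux-Ly$. Expanding the square gives
$$\mu^{-1}\|x-\mu U^Ty\|^2+\sum_i(2e_iy_i-\rho_iy_i^2)=\mu^{-1}\|x\|^2.\tag{3}$$
If $y=De+p$ with $D=\operatorname{diag}(d_i)$, the $i$th summand equals
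$$d_i(2-\rho_id_i)e_i^2+2(1-\rho_id_i)e_ip_i-\rho_ip_i^2.\tag{4}$$

**Lemma 1 (Stability):** If $e=Ux-Ly$ and $y=De+p$ with all $d_i\in[a,b]$, then
$$\|e\|^2+\mu^{-1}\|x-\mu U^Ty\|^2\le C(\mu^{-1}\|x\|^2+\|p\|^2).$$

*Proof:* By (3) and (4),
$$\mu^{-1}\|x-\mu U^Ty\|^2+2(1-\kappa)\sum_id_ie_i^2\le\mu^{-1}\|x\|^2+2\|e\|\|p\|+\tfrac2b\|p\|^2 .$$
In case i), use $d_i\ge a$ and absorb the term $\|e\|\|p\|$. In case ii), we have $\mu\|U\|^2\le2\Lambda+2/b$, so
$$\|e\|^2\le C\Big(\mu^{-1}\|x\|^2+\sum_id_ie_i^2+\|p\|^2\Big).$$
The same absorption finishes the proof. ∎

### B. The Equivalent Linear Filter

Choose trial variances $q_i\in[0,\Lambda]$. Given $m_i$, put $\bar e_i=u_im_i$ and $X_i=\bar e_i+\sqrt{q_i}Z+v$, where $v$ is a noise sample independent of $Z$. Define
$$\bar y_i=Ef(X_i),\qquad h_i=Ef'(X_i),\qquad s_i^2=\operatorname{Var}f(X_i)-h_i^2q_i.\tag{5}$$
When $q_i=0$, any $h_i\in[a,b]$ may be used. The equivalent filter starts at $\check w_0=\tilde w_0$ and obeys
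$$\check w_{i+1}=\check w_i-\mu u_i^T\big[\bar y_i+h_i(u_i\check w_i-\bar e_i)+s_i\zeta_i\big],\tag{6}$$
where the $\zeta_i$ are independent standard Gaussians. Its fluctuations are those of an LMS filter with step sizes $\mu h_i$. With $F_i=I-\mu h_iu_i^Tu_i$, its mean and covariance satisfy
$$m_{i+1}=m_i-\mu u_i^T\bar y_i,\qquad P_{i+1}=F_iP_iF_i+\mu^2s_i^2u_i^Tu_i.\tag{7}$$
The choice $q_i=u_iP_iu_i^T$ closes these recursions. We call it *self-consistent*.

Put $H=\operatorname{diag}(h_i)$ and $\Sigma=\operatorname{diag}(s_i^2)$, and define
$$A=(I+LH)^{-1}L,\qquad V=(I+LH)^{-1}UP_0^{1/2},\qquad K=A\Sigma A^T+VV^T.\tag{8}$$
The strictly lower triangular matrix $A$ is the impulse response of (6). The matrix $K$ is the covariance of the errors $u_i\check w_i$. Thus $K_{jj}=u_jP_ju_j^T$ and, for $i<j$,
$$A_{ji}=\mu u_jF_{j-1}\cdots F_{i+1}u_i^T,\qquad K_{ji}=u_jF_{j-1}\cdots F_iP_iu_i^T.\tag{9}$$

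Write $\lambda_i=h_i(2-\rho_ih_i)$, so that $F_i^2=I-\mu\lambda_iu_i^Tu_i$. We have
$$s_i^2\le h_i(b-h_i)q_i+b^2\sigma^2,\qquad \rho_ih_i(b-h_i)\le\kappa\lambda_i,\qquad \lambda_i\ge2(1-\kappa)h_i.\tag{10}$$
For the first inequality, condition on $v$ and use the Poincaré inequality with $f'^2\le bf'$. The other two follow from AS. By (10) and Lemma 1, the matrices $\Sigma,A,V,K$ have norm at most $C$.

**Lemma 2 (Bounded Variances):** The self-consistent choice gives $P_i\preceq C\mu I$, and hence $q_i\le C$.

*Proof:* In case i), take $\beta\ge\Lambda$ with $2a(1-\kappa)^2\beta\ge b^2\sigma^2$. Suppose that $P_i\preceq\beta\mu I$. Then $q_i\le\beta\rho_i$, and (10) gives $s_i^2\le\beta\lambda_i$. Hence $P_{i+1}\preceq\beta\mu I$ by (7). In case ii), $s_i\le\sup|f|$, and Lemma 1 applied to the fluctuations of (6) gives the claim. ∎

After enlarging $\Lambda$, the self-consistent variances are therefore admissible trial variances. Finally, define the *coherence* $\delta$ by
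$$\delta^2=\frac1n\sum_{j=0}^{n-1}\Big[\max_{i<j}\big(A_{ji}^2+K_{ji}^2\big)+(K_{jj}-q_j)^2\Big].\tag{11}$$
An empty maximum is zero. The last term vanishes for the self-consistent choice.

## III. DYNAMICAL BEHAVIOR OF THE A PRIORI ERROR

Consider any sequence of problems that share $f$, the noise law, $\kappa$ and $\Lambda$, and along which $\delta\to0$. The sizes $n$ and $M$ may vary arbitrarily, and $o(n)$ means $n\cdot o(1)$. An approximation holds *for most $i$* if, for each tolerance, it fails for only $o(n)$ indices.

The word *bounded* will mean bounded along the sequence. Such bounds may depend on the fixed parameters $\eta$ and $t$ introduced below, and we denote them by $C'$. The constants $C$ do not depend on $\eta$ or $t$.

### A. Diffuse Matrices

Call a possibly random $n\times n$ matrix $W$ *diffuse* if $\|W\|\le C'$ surely and $E\sum_{j,i}W_{ji}^4=o(n)$. Under the norm bound, the latter condition is equivalent to each of the following:

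- $E\sum_j\max_iW_{ji}^2=o(n)$.
- For each $\tau>0$, the expected number of entries exceeding $\tau$ in modulus is $o(n)$.

It is also implied by $E\|W\|_F^2=o(n)$. Sums, expectations and products with bounded diagonal matrices preserve diffuseness. By (11), both $A$ and $K-\operatorname{diag}(q_i)$ are diffuse.

Products of diffuse matrices need not be diffuse. They are diffuse, however, when centered random diagonal matrices separate the factors.

**Lemma 3 (Products):** Fix $k$, and let $\Omega_0,\dots,\Omega_k$ be deterministic diffuse matrices. Let $D_1,\dots,D_k$ be bounded diagonal matrices whose diagonals are smooth, $C'$-Lipschitz maps of a standard Gaussian vector into $\mathbb R^n$. If $\|ED_l\|_F^2=o(n)$ for each $l$, then $W=\Omega_0D_1\Omega_1\cdots D_k\Omega_k$ is diffuse.

*Proof:* We use induction on $k$, the case $k=0$ being trivial. For each $l$, write $W=B_lD_lQ_l$. The prefixes $B_l$ are diffuse by induction. For a deterministic vector $x$, the product rule gives
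$$\|\nabla(Wx)_j\|^2\le C'\sum_l\sum_m(B_l)_{jm}^2(Q_lx)_m^2.\tag{12}$$
Take $x$ to be the $i$th basis vector and apply the fourth-moment Poincaré inequality. The rows and columns of $Q_l$ have bounded norms, so the Cauchy–Schwarz inequality yields
$$\sum_iE|W_{ji}-EW_{ji}|^4\le C'\sum_lE\sum_m(B_l)_{jm}^4 .$$
Thus $W-EW$ is diffuse.

For the mean, write $W=\Omega_0D_1W'$. Then
$$EW=\Omega_0(ED_1)EW'+\Omega_0\Gamma,\qquad\Gamma_{ji}=\operatorname{Cov}\big((D_1)_{jj},W'_{ji}\big).$$
The first term has squared Frobenius norm $o(n)$. Apply (12) to $W'$, whose prefixes $B_l'$ are diffuse by induction. The $j$th row of $\Gamma$ then has squared norm at most
$$C'\sup_{\|x\|=1}\operatorname{Var}(W'x)_j\le C'\sum_lE\max_m(B'_l)_{jm}^2 .$$
Summing over $j$ gives $\|\Gamma\|_F^2=o(n)$. Hence $EW$ is diffuse. ∎

### B. An Auxiliary Iteration

Represent the noise as $v(i)=\phi(\xi_i')$, where $\xi_i=(\xi_i',\xi_i'')$ are independent standard Gaussian pairs. The residual of the linearization is
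$$r_i(z,\xi_i)=f(\bar e_i+z+\phi(\xi_i'))-\bar y_i-h_iz .$$
Let $z\sim N(0,q_i)$ be independent of $\xi_i$. Then $r_i$ is the orthogonal projection of $f(\bar e_i+z+\phi(\xi_i'))$ onto the complement of $\{1,z\}$, and its $L^2$ norm is $s_i$.

We smooth $r_i$ while preserving these properties. Fix $\eta\in(0,1)$. Choose a smooth, compactly supported $\phi_\eta$ within $\eta$ of $\phi$ in Gaussian $L^2$. Choose a mollification $f_\eta$ with $|f_\eta-f|\le b\eta$. Form $r_i^\eta$ from $f_\eta$ and $\phi_\eta$, using their own mean and mean slope. Since projection is a contraction, $\|r_i^\eta-r_i\|_{L^2}\le2b\eta$. Now set
$$g_i=\alpha_ir_i^\eta+\alpha_i'\xi_i'',$$
where $\alpha_i\le1$ is the largest number with $\alpha_i\|r_i^\eta\|_{L^2}\le s_i$, and $\alpha_i'^2=s_i^2-\alpha_i^2\|r_i^\eta\|_{L^2}^2$. The first and second derivatives of $g_i$ are bounded uniformly in $i$. Under $z\sim N(0,q_i)$,
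$$Eg_i=0,\qquad E\partial_zg_i=0,\qquad Eg_i^2=s_i^2,\qquad E(g_i-r_i)^2\le C\eta.\tag{13}$$

Write $\tilde w_0=m_0+P_0^{1/2}\gamma$ with $\gamma$ standard Gaussian. Starting from $p^{-1}=\Sigma^{1/2}\zeta$, define
$$z^t=V\gamma-Ap^{t-1},\qquad p_i^t=g_i(z_i^t,\xi_i),\qquad t\ge0.\tag{14}$$
The index $t$ counts iterations and is unrelated to time. Note that $z^0\sim N(0,K)$. Because $A$ is strictly lower triangular, the family $(z_i^t)_{t\ge0}$ is independent of $\xi_i$.

Let $D^t=\operatorname{diag}(\partial_zg_i(z_i^t,\xi_i))$. The vectors $z^t$, $p^t$ and the diagonal of $D^t$ are $C'$-Lipschitz functions of $(\gamma,\zeta,\xi_0,\dots,\xi_{n-1})$. Gradients below refer to all these variables.

### C. The Law of the Iterates

Call a smooth, $C'$-Lipschitz random vector $Y\in\mathbb R^n$ *regular* if $\sum_jE\|\nabla^2Y_j\|^4=o(n)$ and the matrices $[\partial Y_j/\partial\xi_i']$ and $[\partial Y_j/\partial\xi_i'']$ are diffuse. By integration by parts, the matrices $\operatorname{Cov}(Y,\xi')$ and $\operatorname{Cov}(Y,\xi'')$ are then diffuse as well.

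**Lemma 4 (Gaussian Iterates):** For every fixed $t$, the vector $z^t$ is regular, and
$$\|Ez^t\|^2+\|\operatorname{Cov}(z^t)-K\|_F^2=o(n).$$

*Proof:* The claim is clear for $t=0$. Assume it at all levels up to $t$.

*Step 1: A single time instant.* By normal approximation, $z_i^t$ is $\mathcal W$-close to $N(0,q_i)$ for most $i$. It is independent of $\xi_i$, so (13) gives
$$\|Ep^t\|^2+\|ED^t\|_F^2+\sum_i(\operatorname{Var}p_i^t-s_i^2)^2=o(n).\tag{15}$$

Next, let $Y_i$ be smooth, $C'$-Lipschitz variables such that $\sum_iE\|\nabla^2Y_i\|^4$ and $\sum_i\|\operatorname{Cov}(Y_i,\xi_i)\|^2$ are $o(n)$. The entries of a regular vector qualify. We claim that
$$\sum_i|\operatorname{Cov}(p_i^t,Y_i)|=o(n).\tag{16}$$
For most $i$, the vector $(z_i^t,Y_i-EY_i,\xi_i)$ is $\mathcal W$-close to a centered Gaussian vector $(X,Y,\xi_i)$. Here $\operatorname{Var}X=q_i$, and $\xi_i$ is independent of $(X,Y)$. For this vector,
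$$E[Yg_i(X,\xi_i)]=E[XY]\,E\partial_zg_i=0 .$$
The remaining terms in (16) are bounded, which proves the claim. Relations (15) and (16) also hold at all earlier levels.

*Step 2: Regularity.* Let $\Omega$ be any deterministic diffuse matrix. We show that $Y=\Omega p^t$ is regular. Put
$$W_0=\Omega,\qquad W_k=\Omega D^tAD^{t-1}A\cdots D^{t-k+1}A\quad(1\le k\le t).$$
These matrices are diffuse by (15) and Lemma 3. Differentiating (14) gives
$$\frac{\partial Y}{\partial\xi'}=\sum_{k=0}^t(-1)^kW_k\operatorname{diag}\big(\partial_{\xi'}g_i(z_i^{t-k},\xi_i)\big),$$
and likewise for $\xi''$. Both Jacobians are therefore diffuse.

Let $J_m^{t}$ be the Jacobian of $(z_m^{t},\xi_m)$. Since $p^{-1}$ and $V\gamma$ are linear,
$$\nabla^2Y_j=\sum_{k=0}^t(-1)^k\sum_m(W_k)_{jm}\,(J_m^{t-k})^T(\nabla^2g_m)J_m^{t-k}.$$
The Lipschitz bounds give $\sum_m\|J_m^{t-k}x\|^2\le C'\|x\|^2$ for every $x$. Hence
$$\|\nabla^2Y_j\|\le C'\sum_k\max_m|(W_k)_{jm}|,$$
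and $Y$ is regular. Taking $\Omega=A$ shows that $z^{t+1}$ is regular. Also, $\|Ez^{t+1}\|^2=o(n)$ by (15).

*Step 3: Covariance.* Now let $\Omega$ be $\operatorname{Cov}(p^t)$ with its diagonal set to zero. Its norm is bounded by the Poincaré inequality. We first show that it is diffuse.

Fix $\tau>0$. By normal approximation, there is a $\tau'>0$ such that $|\Omega_{il}|\le\tau$ whenever the following two conditions hold:

- $E\|\nabla^2z_i^t\|^4$ and $E\|\nabla^2z_l^t\|^4$ are at most $\tau'$.
- All cross-covariances between $(z_i^t,\xi_i)$ and $(z_l^t,\xi_l)$ are at most $\tau'$ in modulus.

Indeed, these two vectors are then jointly close to a pair of independent Gaussian vectors. The second condition fails for only $o(n)$ pairs $i\ne l$, because $\operatorname{Cov}(z^t)-\operatorname{diag}(q_i)$, $\operatorname{Cov}(z^t,\xi')$ and $\operatorname{Cov}(z^t,\xi'')$ are diffuse. The first fails for only $o(n)$ indices, and each row or column of $\Omega$ has at most $C'/\tau^2$ entries exceeding $\tau$. Thus $\Omega$ is diffuse.

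By Step 2, $\Omega p^t$ is regular. Relation (16) now gives the stronger conclusion
$$\|\Omega\|_F^2=\sum_i\operatorname{Cov}\big(p_i^t,(\Omega p^t)_i\big)=o(n).$$
Together with (15), this shows that $\|\operatorname{Cov}(p^t)-\Sigma\|_F^2=o(n)$.

Finally, apply (16) with $Y_i=x_i^T\gamma$, where $x_i$ is a unit vector along the $i$th row of $\operatorname{Cov}(p^t,\gamma)$. These rows are bounded, so $\|\operatorname{Cov}(p^t,\gamma)\|_F^2=o(n)$. By (8) and (14), $\|\operatorname{Cov}(z^{t+1})-K\|_F^2=o(n)$. ∎

### D. Convergence of the Iteration

For $t\ge1$, put $\Delta^t=z^t-z^{t-1}$ and $\pi^t=p^t-p^{t-1}$. Then $\Delta^{t+1}=-L(H\Delta^{t+1}+\pi^t)$. Applying (3) and (4) with $x=0$ gives
$$\sum_i\lambda_i(\Delta_i^{t+1})^2\le\sum_i\rho_i(\pi_i^t)^2-2\sum_i(1-\rho_ih_i)\Delta_i^{t+1}\pi_i^t.\tag{17}$$
The vector $\Delta^{t+1}$ is regular. By (15) and (16) at levels $t$ and $t-1$, the last sum has expectation $o(n)$.

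To bound the other sum, let $X,X'$ be centered, jointly Gaussian variables of variance $q_i$, independent of $\xi_i$. Write
$$f(\bar e_i+X+v(i))-f(\bar e_i+X'+v(i))=h_i(X-X')+R,$$
where $R=r_i(X,\xi_i)-r_i(X',\xi_i)$. The variable $R$ is orthogonal to both $X$ and $X'$. By AS, the square of the left side is at most $b$ times its product with $X-X'$. Taking expectations gives
$$ER^2\le h_i(b-h_i)E(X-X')^2 .$$
By (13), replacing $r_i$ with $g_i$ adds at most $C\sqrt\eta$ to this bound. By Lemma 4 and normal approximation, $(z_i^t,z_i^{t-1})$ is $\mathcal W$-close to such a pair for most $i$. Therefore
$$E(\pi_i^t)^2\le h_i(b-h_i)E(\Delta_i^t)^2+C\sqrt\eta+\varepsilon_i,\qquad\sum_i|\varepsilon_i|=o(n).\tag{18}$$

Let $\mathcal D_t=\limsup n^{-1}\sum_i\lambda_iE(\Delta_i^t)^2$. Lemma 4 gives $\mathcal D_1\le C$. Relations (10), (17) and (18) give
$$\mathcal D_{t+1}\le\kappa\mathcal D_t+C\sqrt\eta .$$
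Hence $\mathcal D_t\le C(\kappa^{t-1}+\sqrt\eta)$. Using (10) and (18) once more,
$$\limsup n^{-1}E\|\pi^t\|^2\le C(\kappa^{t-1}+\sqrt\eta).\tag{19}$$

### E. Constructing the Learning Curves

Put $\hat e=\bar e+z^t$ and $\hat y=\bar y+Hz^t+p^{t-1}$. By (7), (8) and (14), we have $\hat e=U\tilde w_0-L\hat y$. Moreover,
$$\hat y_i=f(\hat e_i+v(i))+\chi_i,\qquad\chi_i=p_i^{t-1}-r_i(z_i^t,\xi_i).$$
Thus $\hat e$ is a trajectory of the true filter with a disturbance $\chi$. Subtracting (2) gives
$$\hat e-e_a=-L\big(D(\hat e-e_a)+\chi\big),$$
where the diagonal matrix $D$ holds difference quotients of $f$. Lemma 1 yields $\|\hat e-e_a\|^2\le C\|\chi\|^2$ for every realization.

For $t\ge1$, we have $\chi_i=-\pi_i^t+(g_i-r_i)(z_i^t,\xi_i)$. The function $g_i-r_i$ is $2b$-Lipschitz in $z$. It follows from (13), (19) and Lemma 4 that
$$\limsup\frac1n\sum_j\mathcal W^2\big(e_a(j),N(\bar e_j,q_j)\big)\le C(\kappa^{t-1}+\sqrt\eta).$$
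The left side involves neither $t$ nor $\eta$, so it is zero. The same comparison with $t=0$ bounds the average by $C$ for every value of $\delta$. Since the sequence of problems was arbitrary, we have proved the following.

**Theorem 1 (Linear Equivalence):** Assume AN and AS. There is a bounded, nondecreasing function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, that depends only on $f$, the noise law, $\kappa$ and $\Lambda$ and has the following property. For all $M$ and $n$, every deterministic regressor sequence satisfying AS, and either self-consistent variances or any trial variances in $[0,\Lambda]$,
$$\frac1n\sum_{j=0}^{n-1}\mathcal W^2\big(e_a(j),N(\bar e_j,q_j)\big)\le\omega(\delta).\tag{20}$$

*Remarks:*

1) Random regressors that are independent of the noise and of $\tilde w_0$ are handled by conditioning on them.

2) When $\bar e_i=0$, we have $h_i=h_G(q_i)$ and $s_i^2=h_U(q_i)-h_G^2(q_i)q_i$, with the functions of [1] recalled in Section IV. Thus (7) uses the same scalar integrals as [1], but it retains the actual regressors.

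3) The proof gives no useful explicit rate for $\omega$.

**Corollary 1 (Learning Curves):** In the setting of Theorem 1, use the self-consistent variances and put $\mathcal E=1+\|\bar e\|/\sqrt n$. Then
$$\frac1n\sum_j\big|Ee_a^2(j)-\bar e_j^2-q_j\big|\le C\mathcal E\sqrt{\omega(\delta)},$$
$$\max_{j\le n}\big|E\|\tilde w_j\|^2-\|m_j\|^2-\operatorname{Tr}P_j\big|\le C\mathcal E\,\mu n\sqrt{\omega(\delta)}.$$

*Proof:* Let $\psi_i(e)=E_v[2ef(e+v)-\rho_if^2(e+v)]$. Both $e^2$ and $\psi_i(e)$ have increments bounded by $C(1+|e|+|e'|)|e-e'|$. The first claim follows from (20) and the Cauchy–Schwarz inequality.

For the second, step $i$ changes $E\|\tilde w_i\|^2$ by $-\mu E\psi_i(e_a(i))$. By (5), it changes $E\|\check w_i\|^2$ by $-\mu E\psi_i(\bar e_i+\sqrt{q_i}Z)$. Sum the differences and use (20) in the same way. ∎

## IV. STEADY-STATE ANALYSIS

Consider a sequence of regressor arrays with $\rho_i\equiv\rho>0$ fixed and $n/M\to\infty$. Let the initial errors be deterministic, with $\|\tilde w_0\|^2=o(\mu n)$. Call a nonlinearity and a noise law an *admissible pair* if:

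- $f$ is odd and has difference quotients in some $[a,b]\subset(0,2/\rho)$;
- the noise is symmetric with $0<\sigma^2<\infty$.

Put $h_G(S)=Ef'(\sqrt SZ+v)$ and $h_U(S)=Ef^2(\sqrt SZ+v)$. With $\mu\operatorname{Tr}R=\rho$, the formula of [1, Cor. 2] for the excess mean-square error is
$$S=\frac\rho2\,\frac{h_U(S)}{h_G(S)}.\tag{21}$$
It says that $\sqrt S$ is a fixed point of $x\mapsto\|xZ-\rho f(xZ+v)\|_{L^2}$. This map is a strict contraction of $[0,\infty)$ and is positive at zero. Hence (21) has exactly one positive solution.

The impulse response of LMS with step size $\mu h$ is $A(h)=(I+hL)^{-1}L$. Define
$$\delta_h^2=\frac1n\sum_j\max_iA_{ji}(h)^2,\qquad0<h<2/\rho .$$
This quantity involves neither the nonlinearity nor the noise.

### A. Sufficiency

Fix an admissible pair, and put $h=h_G(S)$ and $\beta=S/\rho$. First start the filter from $N(0,\beta\mu I)$. By symmetry, all means vanish. Equation (21) says that $s_i^2=\beta h(2-\rho h)$ when $q_i=S$. Hence the self-consistent solution of (7) is $P_i\equiv\beta\mu I$, with $q_i\equiv S$. By (9),
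$$K_{ji}=\beta(1-\rho h)A_{ji}(h)\qquad(i<j),$$
so $\delta\le C\delta_h$.

By Lemma 1, changing the initial error to $\tilde w_0$ changes the error vector by at most $C(M+\mu^{-1}\|\tilde w_0\|^2)$ in mean square. Theorem 1 therefore gives
$$\frac1n\sum_j\mathcal W^2\big(e_a(j),N(0,S)\big)\le2\omega(C\delta_h)+C\,\frac{M+\mu^{-1}\|\tilde w_0\|^2}{n}.\tag{22}$$

### B. Necessity

Conversely, suppose that $n^{-1}\sum_jEe_a^2(j)\to S$ for every admissible pair. By Lemma 1, we may take $\tilde w_0=0$. Fix $h\in(0,2/\rho)$ with $\rho h\ne1$, and let $v=\pm1$ with equal probabilities. Consider
$$f_\epsilon(e)=he+\epsilon\varphi(e),$$
where $\varphi$ is odd, bounded and Lipschitz. This nonlinearity is admissible for small $\epsilon$. Let $S_\epsilon$ solve (21), and let $\langle\cdot\rangle_\epsilon$ denote the time-averaged expectation for this filter.

At $\epsilon=0$, we have $e_a=-hA(h)v$. The rows of $A(h)$ are bounded, so every moment of $e_a(j)$ is bounded uniformly. The covariance recursion (7) is exact in this case and gives $P_j\preceq\mu(S_0/\rho)I$. Thus
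$$Ee_a^2(j)\le S_0,\qquad\mu^{-1}E\|\tilde w_n\|^2\le MS_0/\rho.\tag{23}$$

Apply Lemma 1 to the difference between the filters with parameters $\epsilon$ and $0$, taking $D=hI$ and $p_i=\epsilon\varphi(e_a(i)+v(i))$. Their errors differ by $O(\epsilon)$ in time-averaged $L^2$. Also, the perturbed filter has $\mu^{-1}E\|\tilde w_n\|^2=O(M+\epsilon^2n)$. Hence (3) gives
$$h(2-\rho h)\langle e_a^2\rangle_\epsilon-\rho h^2+2\epsilon\langle\Psi(e_a)\rangle_\epsilon=O(\epsilon^2)+o(1),$$
where
$$\Psi(e)=E_v\big[\big((1-\rho h)e-\rho hv\big)\varphi(e+v)\big].$$
By (21), the law $N(0,S_\epsilon)$ satisfies the same relation. By hypothesis, the first terms agree in the limit. Subtracting and dividing by $\epsilon$ gives
$$\limsup\big|\langle\Psi(e_a)\rangle_\epsilon-E\Psi(\sqrt{S_\epsilon}Z)\big|=O(\epsilon).$$
Let $\epsilon\to0$. The contraction property gives $S_\epsilon\to S_0$, and we obtain
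$$\langle\Psi(e_a)\rangle_0\to E\Psi(\sqrt{S_0}Z).$$

Take $\varphi$ to be $e^3$ clipped at a large level. The uniform moment bounds allow the clipping to be removed. Then
$$\Psi(e)=(1-\rho h)(e^4+3e^2)-\rho h(3e^2+1).$$
Since $\rho h\neq1$ and $\langle e_a^2\rangle_0\to S_0$, it follows that $\langle e_a^4\r_0\to3S_0^2$. On the other hand, binary noise and (23) give
$$Ee_a^4(j)=3\big(Ee_a^2(j)\big)^2-2h^4\sum_iA_{ji}(h)^4\le3S_0^2-2h^4\sum_iA_{ji}(h)^4 .$$
Thus $A(h)$ is diffuse, that is, $\delta_h\to0$. The remaining value $h=1/\rho$ follows from the identity $A(h)-A(h')=(h'-h)A(h)A(h')$ and Lemma 1.

Convergence in $\mathcal W$ implies convergence of second moments, so the two subsections together prove the following.

**Theorem 2 (Exact Domain of the Steady-State Formula):** Let the regressors be deterministic, with $\mu\|u_i\|^2\equiv\rho$ and $n/M\to\infty$. Let $\tilde w_0$ be deterministic, with $\|\tilde w_0\|^2=o(\mu n)$. The following are equivalent.

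1) For every $h\in(0,2/\rho)$, we have $\delta_h\to0$.

2) For every admissible pair, $n^{-1}\sum_j\mathcal W^2(e_a(j),N(0,S))\to0$, where $S$ solves (21).

3) For every admissible pair, $n^{-1}\sum_jEe_a^2(j)\to S$.

*Remarks:*

1) A long filter and a white covariance are not enough. If the regressors cycle through an orthogonal basis, then $A_{i+M,i}(h)=\rho$. Formula (21) therefore fails for some admissible pair, however fast $M$ grows.

2) We always have $A_{i+1,i}(h)=\mu u_{i+1}u_i^T$. Hence (21) also fails for some admissible pair whenever the normalized inner product of consecutive regressors does not vanish in time-averaged mean square.

## V. EXAMPLES

In this section the regressors are random and independent of the noise and of $\tilde w_0$.

### A. Dependent, Nonstationary Regressors

Suppose that AS holds almost surely and that
$$E\big[(u_jx)^4\mid u_0,\dots,u_{j-1}\big]\le\Lambda\|x\|^4\qquad\text{for all }x\text{ and }j.\tag{24}$$
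The conditional law may otherwise depend on the past regressors in any way. Use the self-consistent variances. In (9), the vectors multiplying $u_j$ depend only on earlier regressors. By Lemma 2 and $\|F_i\|\le1$, their norms are at most $C\sqrt\mu$. Hence $E(A_{ji}^4+K_{ji}^4)\le C\mu^2$, which gives the following.

**Corollary 2:** Under AN, AS and (24), we have $E\delta^4\le Cn\mu^2$. If $\mu=O(1/M)$, the left side of (20), computed conditionally on the regressors, tends to zero in mean on every horizon $n=o(M^2)$.

### B. Tapped Delay Lines

Let $u_i=[u(i),\dots,u(i-M+1)]$, where the $u(i)$ are independent and equal to $\pm1$ with equal probabilities. Let $\mu=\rho/M$, and fix an admissible pair. Condition (24) fails here, because all but one entry of $u_j$ is known from the past.

For the transient, take $\tilde w_0\sim N(0,\beta_0\mu I)$ with $\beta_0$ fixed. Then $\bar e=0$. Define deterministic trial variances recursively by
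$$q_j=E[u_jP_ju_j^T],\tag{25}$$
where the expectation is over the input. They are bounded, since the proof of Lemma 2 in case i) uses only $q_j\le\beta\rho$.

The Appendix shows that $E\delta^2\to0$ when $n\le TM$ with $T$ fixed. It also shows that $E\delta_h^2\to0$ on arbitrary horizons. Averaging (20) and (22) over the input gives the following.

**Corollary 3:** Consider this delay line with an admissible pair, and let $M\to\infty$.

1) If $\tilde w_0\sim N(0,\beta_0\mu I)$ and $n\le TM$, then $n^{-1}\sum_j\mathcal W^2(e_a(j),N(0,q_j))\to0$, with $q_j$ given by (25).

2) If $n/M\to\infty$ and $\tilde w_0$ is deterministic with $\|\tilde w_0\|^2=o(n/M)$, then $n^{-1}\sum_j\mathcal W^2(e_a(j),N(0,S))\to0$. In particular, (21) gives the limiting time-averaged excess mean-square error.

## VI. CONCLUDING REMARKS

For slope-restricted nonlinearities, the Gaussian hypothesis can be certified by a linear computation on the actual regressors. Theorem 1 gives this certificate for the transient. In the constant-norm, symmetric setting, Theorem 2 shows that the corresponding condition is also necessary for the steady-state formula of [1] to hold throughout the admissible class.

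The distributional results are averages over time, and no converse is claimed for the transient. Discontinuous nonlinearities and those of unbounded slope lie outside the analysis. The bound also gives no asymptotic exactness for inputs whose short-range correlations keep $\delta$ away from zero.

## APPENDIX
## COHERENCE OF THE BINARY DELAY LINE

Assume first that $n\le TM$. Constants may now depend on $T$ and $\rho$. For a random matrix $Y$, define
$$\|Y\|_*^2=\frac1nE\|Y\|_F^2,\qquad\nu(Y)^2=\frac1nE\sum_j\max_i\big|Y_{ji}-\mathbf 1_{i=j}EY_{jj}\big|^2 .$$
Then $\nu$ is a seminorm, and $\nu\le\|\cdot\|_*$.

*Step 1: Words.* A word $W$ is a product of $k$ factors from $\{L,L^T\}$ and of deterministic diagonal matrices. Normalize the latter to have norm at most one. We show that
$$\|W\|_*\le C^kk!,\qquad\nu(W)\to0\quad\text{for fixed }k.\tag{26}$$
The count resembles the one for Toeplitz matrices in [21]. The case $k=0$ is trivial.

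For $j>i$, we have $L_{ji}=\mu\sum_{l=0}^{M-1}u(j-l)u(i-l)$. Hence $W_{ji}$ is $\mu^k$ times a sum of monomials $\prod_{l=1}^ku(t_l)u(t_l')$, with deterministic coefficients of modulus at most one. Each index ranges over fewer than $N=n+M$ values, subject to
$$\sum_l(t_l-t_l')=j-i.\tag{27}$$
Each tuple occurs at most once, because it determines the intermediate matrix indices.

A product of input samples has nonzero expectation only if its positions can be paired so that paired indices agree. In $EW_{ji}^2$, there are $(4k-1)!!\le16^k(k!)^2$ pairings, each with $2k$ free indices. If $j\ne i$, then (27) is either impossible or removes one free index. Summing over $i$ proves the first claim in (26).

In $EW_{ji}^4$ with $j\ne i$, each pairing has $4k$ free indices and four constraints (27). If these are satisfiable, none of the four linear forms vanishes. Each free index occurs in at most two of the forms, so they have rank at least two. Thus $EW_{ji}^4=O(M^{-2})$, and
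$$E\max_{i\ne j}W_{ji}^2=O(M^{-1/2}).$$

In $\operatorname{Var}W_{jj}$, only pairings that join the two copies contribute. A joining index has coefficient $\pm1$ in the first constraint, which therefore removes one free index. Hence $\operatorname{Var}W_{jj}=O(1/M)$. This proves (26).

*Step 2: Resolvents.* Let $H$ be deterministic with diagonal entries in $[a,b]$. Since $L+L^T\succeq-\rho I$, we have $H^{1/2}(L+L^T)H^{1/2}\succeq-2\kappa I$. Consequently,
$$\|e^{-tLH}\|\le\sqrt{b/a}\,e^{\kappa t},\qquad G:=(I+LH)^{-1}=\int_0^\infty e^{-t}e^{-tLH}\,dt.\tag{28}$$

We claim that $\nu(e^{-tLH}We^{-t'HL^T})\to0$ for every fixed word length and all $t,t'\ge0$. The argument follows Nelson's use of analytic vectors [22]. The claim holds at $t=t'=0$. Suppose that it holds at $(t,t')$ for all words, and expand
$$e^{-\tau LH}W=\sum_{m\ge0}\frac{(-\tau)^m}{m!}(LH)^mW .$$
By (26) and (28), the terms of the resulting series have seminorm at most a constant times $(Cb\tau)^m(m+k)!/m!$. This bound is summable, uniformly in $M$, when $\tau<1/(Cb)$. Each term tends to zero, so the claim holds at $(t+\tau,t')$. The same argument advances $t'$. The permitted increment is independent of $k$, $t$ and $t'$, which proves the claim.

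Now
$$A=GL,\qquad K=G\big[L\Sigma L^T+\beta_0(L+L^T+\rho I)\big]G^T .$$
Dominated convergence in (28) gives $\nu(A)\to0$ and $\nu(K)\to0$. Since $EK_{jj}=q_j$, we obtain $E\delta^2\to0$.

*Step 3: Long horizons.* Take $H=hI$, put $\lambda=h(2-\rho h)$, and define
$$B_{ji}=\mu\|F_{j-1}\cdots F_{i+1}u_i^T\|^2,\qquad i<j .$$
This quantity is nonincreasing in $j$. Telescoping $I-F_i^2=\mu\lambda u_i^Tu_i$ in each of the two indices gives
$$\lambda\sum_{i<j}B_{ji}\le M,\qquad\lambda\sum_{j'\ge j}A_{j'i}^2\le B_{ji}.$$
By monotonicity, $B_{i+\ell,i}\le\ell^{-1}\sum_{j=i+1}^{i+\ell}B_{ji}$. It follows that
$$\frac1n\sum_{j-i\ge\ell}A_{ji}^2\le\frac{M}{\ell\lambda^2}.$$
Thus lags of at least $TM$ contribute $O(1/T)$ to $\delta_h^2$, uniformly in $n$.

By stationarity, $EA_{i+d,i}^4$ depends only on $d$. Step 2 on the horizon $2TM$, with the bounded norm of $A$, gives $\sum_{d<TM}EA_{i+d,i}^4\to0$. Letting $M\to\infty$ and then $T\to\infty$ proves that $E\delta_h^2\to0$ for arbitrary $n$.
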